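# Interior point methods in optimal control can converge to a non-stationary limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the convergence theory of interior point methods (IPMs) in optimal control extends beyond control-affine dynamics. We give a polynomial problem whose only stationary trajectory is a global minimizer with quadratic growth. Its central path is explicit, consists of strict local minimizers, is unique for large barrier parameters and never bifurcates. Yet the states converge to a curve that is not a trajectory, and the cost to a value that is not stationary. This disproves the convergence theorem of Malisani (arXiv:2309.01425). Every non-affine $C^2$ nonlinearity in the dynamics produces a non-stationary limit in some problem. With affine dynamics, cost and mixed constraints convex in the control, and standard qualification conditions, bounded sequences do have stationary weak accumulation points. Finally, for convex Hamiltonians, and under boundedness and linear independence conditions, the mixed-constraint multipliers are relatively compact in $C^{0,\beta}$ for every $\beta<1/2$. This fails for $\beta=1/2$.

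**Résumé.** Nous construisons un problème polynomial de commande optimale dont le chemin central converge vers une courbe qui n'est pas une trajectoire, avec un coût limite non stationnaire. Sous des hypothèses de convexité, de bornitude et de qualification, ce phénomène est exclu pour les dynamiques affines en la commande, et $1/2$ est l'exposant de Hölder critique pour la convergence des multiplicateurs des contraintes mixtes.

## 1. Introduction

This paper concerns the limits of log-barrier IPMs for optimal control problems with pure state and mixed constraints. In [7, 15], convergence is proved for control constraints under strong convexity conditions. In [12], these conditions are dropped for problems whose data are affine in the control. In [13, Theorem 2.17], the affine structure is dropped as well. That theorem asserts that every sequence of penalized stationary points has a subsequence converging to a stationary point, with controls and mixed-constraint multipliers converging in $L^1$.

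Several pathologies of IPMs are known in finite dimension. In [14], the iterates of a class of algorithms stall. In [5, 10], central paths of convex problems behave badly and may fail to converge. However, in finite dimension a qualified accumulation point of exact barrier critical points is always stationary. In function space, the recent nonconvex theory of [2] relies on compactness assumptions. It is classical that algorithms for optimal control should be analyzed with relaxed controls [16], and [13, Remark 4.2] notes that $\dot x=u^2$ does not commute with weak limits. The issue is whether exact solutions of the barrier equations, with a convex Hamiltonian, can produce a non-stationary limit in this way. We know of no earlier example.

We show that they can, and that no weaker mode of convergence saves the statement in [13]. In our example one state component equals $1$ along the whole central path and $0$ at the only stationary point. We then identify what remains true. Limits are stationary for affine dynamics, and no further nonlinearity can be allowed in general.

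The $L^1$-convergence of the mixed-constraint multipliers survives for convex Hamiltonians under suitable bounds, even when the controls oscillate. We find its optimal Hölder improvement. For a single extremal, Lipschitz regularity of multipliers under coercivity goes back to [11], and Hölder regularity of state-constraint multipliers without coercivity is studied in [1]. Our estimate concerns mixed constraints and is uniform in the barrier parameter.

Section 2 states the problem and the results. Section 3 contains two preliminary estimates. Sections 4, 5 and 6 prove the three theorems, and Section 7 treats the primal-dual formulation.

**Notations.** We identify $\mathbb R^2$ with $\mathbb C$ and write $a\cdot b=\operatorname{Re}(a\bar b)$. The Euclidean norm is $|\cdot|$ and the $L^2$-norm is $\|\cdot\|$. Integrals without bounds or measure are taken over the time interval. The Hölder seminorm of exponent $\beta$ is $[\cdot]_\beta$. Constants $C$ may change from line to line and do not depend on the barrier parameter.

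## 2. Problem statement and main results

### 2.1. Optimal control problem

We consider
$$
\begin{gathered}
\min\ J(x,u)=\varphi(x(T))+\int_0^T\ell(x,u)\,dt,\\
\dot x=f(x,u),\quad h(x(0),x(T))=0,\quad g(x)\le0,\quad c(x,u)\le0,
\end{gathered}\tag{1}
$$
over $u\in L^\infty([0,T];\mathbb R^m)$ and Lipschitz $x$. For $\epsilon>0$ and $\psi(s)=-\log(-s)$, the penalized problem is to minimize
$$
J_\epsilon=J+\epsilon\int\Big[\sum_i\psi(g_i(x))+\sum_i\psi(c_i(x,u))\Big]
$$
over admissible trajectories with $g<0$ and $c<0$ a.e.

### 2.2. First-order conditions

Let $H(x,u,p)=\ell(x,u)+p\cdot f(x,u)$. Along an admissible trajectory, consider
$$
\begin{gathered}
-dp=(H'_x+c_x'^{\top}\nu)\,dt+g'^{\top}d\mu,\qquad H'_u+c_u'^{\top}\nu=0,\\
p(0)=-h_{x(0)}'^{\top}\lambda,\qquad p(T)=\varphi'+h_{x(T)}'^{\top}\lambda .
\end{gathered}\tag{2}
$$

**Definition 2.1.** A *stationary point* is a solution of (2) with $0\le\nu\in L^\infty$, $d\mu\ge0$, $\nu\cdot c=0$ and $\int g\cdot d\mu=0$. A *penalized stationary point* is a solution with $g<0$, $c<0$, $\nu_i=-\epsilon/c_i$ and $d\mu_i=\dot\mu_i\,dt$, where $\dot\mu_i=-\epsilon/g_i$.

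### 2.3. Main assumptions

The hypotheses of [13, Theorem 2.17] are implied by the following list.

- **(A1)** The data are $C^2$, and $\ell$ and $c$ are convex in $u$.
- **(A2)** Every local solution is a limit, for the norm $\|u\|_{L^1}+|x(0)|$, of admissible trajectories that satisfy all inequalities with a positive margin.
- **(A3)** The endpoints of local solutions are uniformly bounded, and so are the admissible controls. Admissible trajectories with bounded initial states are uniformly bounded.
- **(A4)** Whenever $c(x,u)\le0$, the gradients $c'_{i,u}(x,u)$ of the active constraints are linearly independent.
- **(A5)** Robinson's condition holds at every admissible trajectory. That is, the linearized endpoint constraint is onto, and some direction in its kernel makes the linearized inequalities uniformly strict.
- **(A6)** $H''_{uu}\ge0$ a.e. along every penalized stationary point.

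Under (A1), (A4) and (A5), local solutions are stationary [6].

**Remark 2.2.** Assumption 2.6 of [13] bounds the state in terms of $\|u\|_{L^1}+|x(0)|$. If it is read as covering inadmissible controls too, cut off the non-affine term of the dynamics below outside a neighborhood of the control set. This changes no admissible trajectory, stationary point or penalized stationary point.

### 2.4. Contribution of the paper

Let $\Theta\in C^2(\mathbb R)$ be nondecreasing with $\Theta(0)=\Theta'(1)=0$. Then $\Theta''(1)=0$. Our main example has state $(w,y,z,\zeta)\in\mathbb C\times\mathbb R^3$ and control $u\in\mathbb C$:
$$
\begin{gathered}
\min\ \Theta(\zeta(1))+\int_0^1\Big[(1+y^2)\,|w+iyu|^2+\frac{y^4}{4}\Big]dt,\\
\dot w=u,\qquad \dot y=0,\qquad \dot z=|u|^2,\qquad\dot\zeta=0,\\
w(0)=y(0),\qquad z(0)=0,\qquad z(1)=\zeta(1),\\
-y\le0,\qquad -7-\zeta\le0,\qquad |u|^2-9\le0 .
\end{gathered}\tag{3}
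$$
An admissible trajectory is determined by $(u,y)$, and $\zeta=\|u\|^2\in[0,9]$. For $y>0$, let $\Gamma(y)$ be the admissible trajectory
$$
w_*(t)=ye^{it/y},\qquad u_*(t)=ie^{it/y},\qquad z(t)=t,\qquad\zeta=1 .
$$

**Theorem 2.3.** *Problem (3) satisfies (A1)–(A6), and $H''_{uu}$ is positive definite along every penalized stationary point. In addition:*

*i) The zero trajectory is the only stationary trajectory and the only global minimizer. Its cost is $0$.*

*ii) For every $\epsilon>0$, $\Gamma(\epsilon^{1/4})$ is a penalized stationary point. It is a strict local minimizer of $J_\epsilon$ for the uniform topology on states, and its cost is $J=\Theta(1)+\epsilon/4$. As $\epsilon\to0$, its state converges uniformly to $(0,0,t,1)$, which is not a trajectory. Its control converges in $L^1$ along no sequence $\epsilon\to0$.*

*iii) If $\epsilon\ge128\max_{[0,9]}|\Theta''|$, there is no other penalized stationary trajectory. Any continuous curve of pairs (positive parameter, penalized stationary state) that meets the path $\epsilon\mapsto\Gamma(\epsilon^{1/4})$ stays on it.*

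*iv) Replace the logarithm by any $\psi\in C^2(-\infty,0)$ with $\psi''>0$, and with $\psi'>0$ near $0$. Then there are $y_\epsilon\to0$ such that $\Gamma(y_\epsilon)$ is a strict local minimizer of $J_\epsilon$. If $\Theta=0$, it is the unique global minimizer.*

Two polynomial choices of $\Theta$ are worth singling out.

**Corollary 2.4.** *a) Let $\Theta=0$. For every $\epsilon>0$ there is exactly one penalized stationary trajectory, and it minimizes $J_\epsilon$ globally. No sequence of these trajectories converges to a stationary point.*

*b) Let $\Theta(\zeta)=\kappa(1+(\zeta-1)^3)$ with $\kappa>0$. Then $J\ge\gamma(\|u\|^2+y^2)$ on the whole admissible set, for some $\gamma>0$. Yet the cost tends to $\kappa$ along the central path continued from large $\epsilon$.*

The next theorem locates the boundary. From now on, an index $n$ refers to a sequence of penalized stationary points with $\epsilon_n\to0$.

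**Theorem 2.5.** *i) Assume (A1), (A4), (A5), and that $(x_n,u_n)$ is bounded in $L^\infty$. Assume also one of the following:*

- *(a) $f$ is affine in $u$;*
- *(b) $|\lambda_n|+\|\dot\mu_n\|_{L^1}$ is bounded, and there is $\rho>0$ such that $H(x,\cdot,p)$ is convex whenever $(x,p)$ is within $\rho$ of some $(x_n(t),p_n(t))$.*

*Then there is a stationary point $(\bar x,\bar u,\bar p,\bar\mu,\bar\nu,\bar\lambda)$ such that, along a subsequence,*
$$
\begin{gathered}
u_n\overset{*}{\rightharpoonup}\bar u,\qquad x_n\to\bar x\text{ in }L^\infty,\qquad (p_n,\nu_n)\to(\bar p,\bar\nu)\text{ in }L^1,\\
d\mu_n\overset{*}{\rightharpoonup}d\bar\mu,\qquad\lambda_n\to\bar\lambda,\qquad J(x_n,u_n)\to J(\bar x,\bar u).
\end{gathered}
$$
*If $H(\bar x(t),\cdot,\bar p(t))$ has a unique minimizer on $\{c(\bar x(t),\cdot)\le0\}$ for a.e. $t$, then $u_n\to\bar u$ in $L^1$. Without this condition, $L^1$-convergence can fail even in case (a).*

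*ii) Let $F\in C^2(\mathbb R^d;\mathbb R)$ be any non-affine function. There is a problem satisfying (A1)–(A6) whose dynamics are affine except for one term $\pm F(b+Au)$, with the following properties. It has a single stationary trajectory, of cost $0$. For small $\epsilon$, it has a bounded family of penalized stationary points that are strict local minimizers of $J_\epsilon$ and whose costs tend to $1$.*

By Theorem 2.3, $\rho=0$ cannot be allowed in (b).

**Theorem 2.6.** *Assume (A1) and (A4). Suppose that $(x_n,u_n,p_n)$ is bounded in $L^\infty$ and that $H(x_n(t),\cdot,p_n(t))$ is convex for all $n$ and $t$.*

*i) If $(\dot\mu_n)$ is bounded in $L^1$, then $(\nu_n)$ is relatively compact in $L^1$.*

*ii) If $(\dot\mu_n)$ is bounded in $L^\infty$, for instance if there is no pure state constraint, then $(\nu_n)$ is bounded in $C^{0,1/2}$. Hence it is relatively compact in $C^{0,\beta}$ for every $\beta<1/2$.*

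*iii) There is a polynomial problem satisfying (A1)–(A6) for which penalized stationary points exist for every $\epsilon$, and every sequence of them meets the hypotheses of ii). No subsequence of $(\nu_n)$ converges in $C^{0,1/2}$ or is bounded in $C^{0,\beta}$ for a $\beta>1/2$.*

## 3. Preliminary results

In this section we assume (A1) and (A4) and fix $R>0$. By compactness, there is $\eta>0$ such that, whenever $|x|,|u|\le R$ and $c(x,u)\le0$,
$$
\eta|\xi|\le|c'_u(x,u)^\top\xi|\quad\text{for all $\xi$ supported on }\{i:c_i(x,u)>-\eta\}.\tag{4}
$$

**Lemma 3.1.** *A penalized stationary point with $|x|,|u|,\epsilon\le R$ satisfies $|\nu(t)|\le C(1+|p(t)|)$ a.e., and*
$$
\|p\|_{L^\infty}+\|\dot p\|_{L^1}+\|\nu\|_{L^\infty}\le C(1+|\lambda|+\|\dot\mu\|_{L^1}).
$$

*Proof.* If $c_i\le-\eta$, then $\nu_i\le\epsilon/\eta$. The other components are bounded using (4) and $c_u'^\top\nu=-H'_u$. The second estimate follows from the adjoint equation, its terminal condition and Grönwall's lemma. ∎

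The next estimate compares two multipliers without assuming that the controls are close.

**Lemma 3.2.** *Let $(x,u,\pi,\nu,\epsilon)$ be a tuple of vectors of norm at most $R$, with $\epsilon\ge0$ scalar. Put $s=-c(x,u)$. Suppose that $s\ge0$, $\nu\ge0$, $\nu_is_i=\epsilon$ for all $i$, and that $u$ minimizes*
$$
L(v)=\pi\cdot(\ell,f)(x,v)+\nu\cdot c(x,v)
$$
*over $\mathbb R^m$. If a second tuple, marked with tildes, has the same properties, then*
$$
|\nu-\tilde\nu|^2\le C\delta,\qquad\delta:=|x-\tilde x|+|\pi-\tilde\pi|+\big(\sqrt\epsilon-\sqrt{\tilde\epsilon}\big)^2 .
$$

*Proof.* Put $\Delta\nu=\nu-\tilde\nu$ and $\Delta s=s-\tilde s$. The numbers $D=L(\tilde u)-L(u)$ and $\tilde D=\tilde L(u)-\tilde L(\tilde u)$ are nonnegative, and
$$
D+\tilde D=\Delta\nu\cdot\Delta s+O(\delta).
$$
By the arithmetic-geometric mean inequality,
$$
\Delta\nu_i\Delta s_i=\epsilon+\tilde\epsilon-\nu_i\tilde s_i-\tilde\nu_is_i\le\epsilon+\tilde\epsilon-2\sqrt{\epsilon\tilde\epsilon}\le\delta .
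$$
Therefore $D\le C\delta$, and $|\Delta\nu_i\Delta s_i|\le C\delta$ for each $i$.

Let $K$ be a uniform bound for the gradient and Hessian of $L$ on the ball of radius $R+1$. Then
$$
L(u)\le L\big(\tilde u-L'(\tilde u)/K\big)\le L(\tilde u)-|L'(\tilde u)|^2/(2K),
$$
so $|L'(\tilde u)|^2\le2KD$. Subtracting $\tilde L'(\tilde u)=0$, and using that $\delta$ is bounded, we get
$$
|c'_u(\tilde x,\tilde u)^\top\Delta\nu|\le C\sqrt\delta.\tag{5}
$$
If $\tilde s_i\ge\eta$, multiply the identity $\tilde s_i\Delta\nu_i=-\nu_i\Delta s_i+\epsilon-\tilde\epsilon$ by $\Delta\nu_i$. This gives $\eta(\Delta\nu_i)^2\le C\delta+C\sqrt\delta\,|\Delta\nu_i|$, hence $|\Delta\nu_i|\le C\sqrt\delta$. The remaining components are bounded using (4) and (5). ∎

## 4. Proof of Theorem 2.3

Assumptions (A1) and (A4) are clear. For (A2), replace $(u,y)$ by $((1-1/j)u,\,y+1/j)$. For (A5), the variations of $w(0)$, $z(0)$ and $\zeta$ give surjectivity. The direction
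$$
\delta u=-u/2,\qquad\delta y=\delta w(0)=1,\qquad\delta z(0)=0,\qquad\delta\zeta=-\zeta
$$
lies in the kernel and gives the linearized constraint values $-y-1$, $-7$ and $-9$. In (A3), only the bound on local solutions needs proof, and it follows from i).

It remains to:

- derive an identity valid at all stationary points, penalized or not, which gives i) (Section 4.1);
- verify (A6) (Section 4.2);
- prove the uniqueness statement iii) (Section 4.3);
- prove minimality and compute the limit (Section 4.4).

### 4.1. An identity for stationary points

Consider a penalized stationary point, or a stationary point with the convention $\epsilon=0$. Put
$$
Y=1+y^2,\qquad r=w+iyu.
$$
In this section $p$ and $q$ are the adjoint states of $w$ and $z$, so that
$$
H=Y|r|^2+y^4/4+p\cdot u+q|u|^2 .
$$
The adjoint $q$ is constant. With $k=q+\nu$, conditions (2) for $w$, $u$, $z$ and $\zeta$ give
$$
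\dot p=-2Yr,\qquad p(1)=0,\qquad p=2iYyr-2ku,\qquad q=\Theta'(\zeta)-\frac{\epsilon}{7+\zeta}.\tag{6}
$$
In particular, $ku$ is bounded and $q\ge-\epsilon/7$.

The adjoint of $y$ equals $-\operatorname{Re}p(0)$ at $t=0$ and vanishes at $t=1$. The total mass of the multiplier of $-y\le0$, multiplied by $y$, equals $\epsilon$. Integrating the adjoint equation of $y$ and multiplying by $y$ therefore gives
$$
\epsilon=y^4+2y^2\|r\|^2+2Yy\int r\cdot(iu)+y\operatorname{Re}p(0).\tag{7}
$$
For every Lipschitz $\xi:[0,1]\to\mathbb C$, integrating $p\cdot\dot\xi$ by parts and using (6) gives
$$
p(0)\cdot\xi(0)=2Y\int r\cdot(\xi+iy\dot\xi)+2\int ku\cdot\dot\xi .\tag{8}
$$

**Lemma 4.1.** *There is a measurable real function $a$, with $|a|\le|u|$ and $y|a|\le|r|$, such that*
$$
\epsilon-y^4=2(y^2+Y)\|r\|^2+2\int(Yy^2+k)\,a^2 .\tag{9}
$$

*Proof.* The angular momentum is conserved. Indeed, by (6),
$$
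\frac{d}{dt}\,p\cdot(iw)=-2Yr\cdot(iw)+2Yy\,r\cdot u=-2Yr\cdot(ir)=0 .
$$
Since $p(1)=0$, at each time $p$ and $w$ are real multiples of a common unit complex number $e$, which we choose measurably. Write $w=\sigma e$ and $u=(a+ib)e$ with $\sigma,a,b$ real. Then $r=(\sigma-yb+iya)e$, which gives the bounds on $a$.

The component along $ie$ of the third equation in (6) is $Yy(\sigma-yb)=kb$. Hence
$$
Yy\,r\cdot(iu)=Yy^2a^2-kb^2 .
$$
Moreover, (8) with $\xi=w$ gives $y\operatorname{Re}p(0)=2Y\|r\|^2+2\int k(a^2+b^2)$. Substituting both relations in (7) proves (9). ∎

If $\epsilon=0$, then $k\ge0$, and (9) forces $y=0$ and $r=0$. Thus $w=0$ and $u=0$. Conversely, the zero trajectory is stationary, with $p=0$, $\nu=0$, $d\mu=0$ and $q=\Theta'(0)$. Also $J\ge0$, and equality requires $y=0$ and $r=0$. This proves i).

### 4.2. Convexity of the Hamiltonian

Let $\epsilon>0$, so that $y>0$ and $\nu=\epsilon/(9-|u|^2)$. Take $(w_*,u_*)$ from $\Gamma(y)$, with this same $y$. Since $w_*+iyu_*=0$ and $w_*(0)=w(0)$, equation (8) with $\xi=w-w_*$ reads
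$$
Y\|r\|^2=-\int ku\cdot(u-u_*).\tag{10}
$$

**Lemma 4.2.** *If $q\le0$, then $y^4\ge\epsilon/2$.*

*Proof.* By (9) and (10),
$$
\epsilon-y^4\le6Y\|r\|^2+2\int k_+|u|^2=\int\big[2k_+|u|^2-6ku\cdot(u-u_*)\big].
$$
We show that the last integrand is at most $\epsilon/2$. Put $s=|u|$ and recall that $|u_*|=1$.

Where $k\ge0$, the integrand is at most $ks(6-4s)$, which is nonpositive for $s\ge3/2$. For $s<3/2$ we have $k\le\nu\le4\epsilon/27$ and $s(6-4s)\le9/4$. The integrand is then at most $\epsilon/3$.

Where $k<0$, we have
$$
0<-k\le\frac\epsilon7-\frac{\epsilon}{9-s^2}=\frac{\epsilon(2-s^2)}{7(9-s^2)}.
$$
Thus $s^2<2$ and $|k|\le\epsilon(2-s^2)/49$. Since $(2-s^2)s^2\le1$ and $(2-s^2)s\le2$, the integrand is at most $6|k|(s^2+s)\le18\epsilon/49$. ∎

Now $H''_{uu}=2(Yy^2+q)I$. This is positive definite if $q>0$. If $q\le0$, then $Yy^2+q\ge y^4-\epsilon/7>0$ by Lemma 4.2. Hence (A6) holds strictly, for every $\epsilon>0$.

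### 4.3. Uniqueness and absence of bifurcation

The trajectory $\Gamma(\epsilon^{1/4})$ is a penalized stationary point. Its multipliers are $p=0$, $q_*=-\epsilon/8$ and $\nu_*=\epsilon/8$, and the adjoints of $y$ and $\zeta$ are $0$ and $\epsilon t/8$.

**Lemma 4.3.** *A penalized stationary trajectory with $\Theta'(\zeta)\le\epsilon|\zeta-1|/128$ equals $\Gamma(\epsilon^{1/4})$.*

*Proof.* Since $0\le\zeta\le9$, we have $q\le\epsilon/16-\epsilon/16=0$. So $y^4\ge\epsilon/2$ by Lemma 4.2. Moreover,
$$
(q-q_*)(\zeta-1)=\Theta'(\zeta)(\zeta-1)+\frac{\epsilon(\zeta-1)^2}{8(7+\zeta)}\ge0 .
$$
Write $ku=(qu-q_*u_*)+(\nu u-\nu_*u_*)$. The map $u\mapsto u/(9-|u|^2)$ is the gradient of a convex function, so $(\nu u-\nu_*u_*)\cdot(u-u_*)\ge0$. For the other term,
$$
\int(qu-q_*u_*)\cdot(u-u_*)=\frac{q+q_*}{2}\|u-u_*\|^2+\frac{q-q_*}{2}(\zeta-1)\ge-\frac\epsilon7\|u-u_*\|^2 .
$$
Hence (10) gives $Y\|r\|^2\le\frac\epsilon7\|u-u_*\|^2$.

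On the other hand, $\xi=w-w_*$ solves $\dot\xi=\frac iy(\xi-r)$ with $\xi(0)=0$. Therefore $|\xi|\le\|r\|/y$ and $\|u-u_*\|\le(1+y)\|r\|/y^2$. Since $(1+y)^2\le2Y$,
$$
\frac\epsilon4\|u-u_*\|^2\le\frac{y^4}{2}\|u-u_*\|^2\le Y\|r\|^2\le\frac\epsilon7\|u-u_*\|^2 .
$$
So $u=u_*$, $r=0$ and $p=0$. Finally, (7) gives $y^4=\epsilon$. ∎

Since $\Theta'(\zeta)\le|\zeta-1|\max_{[0,9]}|\Theta''|$, the first claim of iii) follows.

For the second claim, consider the set of parameters at which a continuous curve lies on the path. By Lemma 4.3 it is the set where $\zeta=1$, so it is closed. It is also open, by the same lemma, because $\Theta'(\zeta)=o(|\zeta-1|)$ as $\zeta\to1$. Connectedness proves iii).

### 4.4. Minimality and limit of the path

Let $\psi$ be as in iv), which includes the logarithm. Jensen's inequality gives $\int\psi(|u|^2-9)\ge\psi(\zeta-9)$. Hence
$$
J_\epsilon\ge Y\|r\|^2+A(y)+B(\zeta),
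$$
where
$$
A(y)=\frac{y^4}4+\epsilon\psi(-y),\qquad B(\zeta)=\Theta(\zeta)+\epsilon\big[\psi(\zeta-9)+\psi(-7-\zeta)\big].
$$
The derivative $A'$ is strictly increasing, negative near $0$ and positive for large $y$. So $A$ has a unique minimizer $y_\epsilon>0$. For fixed $y>0$ we have $A'(y)>0$ when $\epsilon$ is small, so $y_\epsilon\to0$. For the logarithm, $y_\epsilon=\epsilon^{1/4}$.

Next, $B'(1)=0$ and $B''(1)=2\epsilon\psi''(-8)>0$. Thus $1$ is a local minimizer of $B$, and a global one if $\Theta=0$.

It follows that $J_\epsilon\ge A(y_\epsilon)+B(1)$ for $\zeta$ near $1$, and for all $\zeta$ if $\Theta=0$. The trajectory $\Gamma(y_\epsilon)$ attains this bound. Equality requires $y=y_\epsilon$ and $r=0$, and these two conditions determine $\Gamma(y_\epsilon)$. This proves iv) and the minimality in ii).

The cost and the uniform limit in ii) can be read from the formula for $\Gamma$. The limit has $\dot w=0$ and $\dot z=1$, which contradicts $\dot z=|\dot w|^2$. The controls have modulus $1$ and tend weakly to $0$, so no sequence of them converges in $L^1$. Theorem 2.3 is proved. ∎

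*Proof of Corollary 2.4.* Only the growth estimate is left. Since $\Theta(\zeta)=\kappa\zeta(\zeta^2-3\zeta+3)\ge3\kappa\zeta/4$,
$$
J\ge\tfrac34\kappa\|u\|^2+\|r\|^2+\tfrac14y^4 .
$$
Using $|w(t)-y|\le\|u\|\le3$, we get
$$
y\le\|w\|+\|u\|\le\|r\|+y\|u\|+\|u\|\le\|r\|+\tfrac12y^2+\tfrac52\|u\|\le C\sqrt J .
$$
The two displays give the estimate. ∎

**Remark 4.4.** The argument of [13] breaks down in its Section 5.1. There the control is written as an implicit function of $(x,p,\epsilon)$, and this function is taken to be continuous up to $\epsilon=0$. Along our path, the state and all multipliers converge uniformly while the control does not converge.

**Remark 4.5.** Averaging the computed control is not a general remedy. Writing (3) in the control variable $u+\zeta$ preserves the assumptions and all stationary points, penalized or not. The controls on the path then tend weakly to $1$, whereas the optimal control is $0$.

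## 5. Proof of Theorem 2.5

### 5.1. Existence of converging subsequences

Put $\alpha_n=(1+|\lambda_n|+\sum_i\|\dot\mu_{n,i}\|_{L^1})^{-1}$ and
$$
(P_n,V_n,dM_n,\Lambda_n)=\alpha_n(p_n,\nu_n,d\mu_n,\lambda_n).
$$
By Lemma 3.1, $(P_n)$ is bounded in $BV$ and $(V_n)$ in $L^\infty$. Along a subsequence, $x_n\to\bar x$ uniformly, and $P_n\to P$ pointwise on $[0,T]$ by Helly's theorem. We may also assume that $\alpha_n\to\alpha$, $\Lambda_n\to\Lambda$ and $dM_n\overset*\rightharpoonup dM$. The measures are nonnegative, so
$$
\alpha+|\Lambda|+\sum_i\int dM_i=1.\tag{11}
$$
In case (b), $\alpha>0$.

In both cases, convexity allows us to apply Lemma 3.2 to the tuples
$$
\big(x_n(t),\,u_n(t),\,(\alpha_n,P_n(t)),\,V_n(t),\,\alpha_n\epsilon_n\big).
$$
It shows that $(V_n(t))$ is a Cauchy sequence for a.e. $t$. Hence $V_n\to V$ a.e. and in $L^1$.

By the fundamental theorem on Young measures [3], there are a further subsequence and probability measures $\omega_t$, supported in a fixed ball, such that
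$$
E(\cdot,u_n)\overset*\rightharpoonup\int E(\cdot,v)\,d\omega_{(\cdot)}(v)
$$
for every Carathéodory function $E$ that is bounded when $v$ is in this ball. The weak limit of the controls is $\bar u(t)=\int v\,d\omega_t(v)$.

### 5.2. Stationarity of the limit

Let $L(t,x,p,v)=\alpha\ell(x,v)+p\cdot f(x,v)+V(t)\cdot c(x,v)$. Evaluated at $(t,\bar x(t),P(t),u_n(t))$, the nonnegative functions $|L'_v|$, $|V\cdot c|$ and $(c_i)_+$ tend to zero in $L^1$. So, for a.e. $t$, they vanish on the support of $\omega_t$. By convexity, every point of this support minimizes $L(t,\bar x(t),P(t),\cdot)$, and so does $\bar u(t)$. In particular $L'_v=0$ at $\bar u(t)$. Convexity also gives $c(\bar x(t),\bar u(t))\le0$.

We now differentiate the defect in Jensen's inequality, a familiar device in relaxation theory (compare [4]). For fixed $t$, put
$$
D(x,p)=\int L(t,x,p,v)\,d\omega_t(v)-L(t,x,p,\bar u(t)).
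$$
Under (a) or (b), $D\ge0$ on a full neighborhood of $(\bar x(t),P(t))$. It vanishes at that point, so its gradient vanishes there too:
$$
\int f(\bar x,v)\,d\omega_t=f(\bar x,\bar u),\qquad\int L'_x(t,\bar x,P,v)\,d\omega_t=L'_x(t,\bar x,P,\bar u).\tag{12}
$$
At the same point, $D$ is the sum of the nonnegative Jensen defects of $\alpha\ell+P\cdot f$ and of $V\cdot c$. Both must vanish. Together with (12), this gives
$$
V\cdot c(\bar x,\bar u)=0,\qquad\alpha\int\ell(\bar x,v)\,d\omega_t=\alpha\ell(\bar x,\bar u).\tag{13}
$$

By (12), the state equation passes to the limit, so $(\bar x,\bar u)$ is admissible. The adjoint equation, tested against $C^1$ functions on $[0,T]$, also passes to the limit. The pointwise limits $P(0)$ and $P(T)$ satisfy the transversality conditions. Furthermore,
$$
\int g_i(\bar x)\,dM_i=\lim_n(-\alpha_n\epsilon_nT)=0 .
$$
Thus $(P,dM,V,\Lambda)$ satisfies the stationarity conditions for the cost $\alpha J$.

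Suppose $\alpha=0$. Testing these conditions with the direction in (A5) gives $dM=0$ and $V=0$. Surjectivity then gives $\Lambda=0$ (see also [9]). This contradicts (11).

So $\alpha>0$, and dividing by $\alpha$ yields the stationary point and the convergence of the multipliers. The costs converge by (13).

Finally, every point in the support of $\omega_t$ minimizes $H(\bar x(t),\cdot,\bar p(t))$ on the control set. If this minimizer is unique for a.e. $t$, then $\omega_t$ is a Dirac mass. Taking $E(t,v)=|v-\bar u(t)|$ then gives $u_n\to\bar u$ in $L^1$.

### 5.3. Arbitrary nonlinearities

Since $F$ is not affine, we can choose $b,e\in\mathbb R^d$ and a sign so that
$$
G(s)=\pm\big[F(b+se)-F(b)-sF'(b)\cdot e\big]
$$
has $G''>0$ on $[-2,2]$. On this interval $sG'(s)\ge0$, and
$$
z_\infty:=\frac1{2\pi}\int_0^{2\pi}G(\sin\theta)\,d\theta>0 .
$$
Choose a smooth nondecreasing $\Phi$ with $\Phi(0)=0$ and $\Phi=1$ on $[z_\infty/2,\infty)$. Choose also a smooth convex nondecreasing $\chi$ with $\chi=-1$ on $(-\infty,1]$ and $\chi(2)=0$. Consider
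$$
\begin{gathered}
\min\ \Phi(z(1))+\int_0^1\big[|w+iyu|^2+y^2\big]dt,\\
\dot w=u,\qquad\dot y=0,\qquad\dot z=G(\operatorname{Re}u),\\
w(0)=y(0),\qquad z(0)=0,\qquad-y\le0,\qquad\chi(|u|^2)\le0 .
\end{gathered}\tag{14}
$$
The control set is $\{|u|^2\le2\}$, and $\chi'(2)>0$. Assumptions (A1), (A2), (A4) and (A5) are checked as in Section 4, using $\delta u=-u$ for (A5). The adjoint of $z$ is $q=\Phi'(z(1))\ge0$, which gives (A6).

Put $r=w+iyu$ again. At a stationary point, the derivative of the Lagrangian in the direction $(\delta u,\delta y)=(u,y)$ vanishes. The state-constraint term drops out by complementarity, so
$$
0=2\int r\cdot(r+iyu)+2y^2+q\int G'(\operatorname{Re}u)\operatorname{Re}u+2\int\nu\chi'(|u|^2)|u|^2 .
$$
The right-hand side is at least $2(\|r\|^2-\sqrt2\,y\|r\|+y^2)$, a positive definite form in $(\|r\|,y)$. So the zero trajectory, which has cost $0$, is the only stationary one. Assumption (A3) follows.

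Now take $y=\sqrt{\epsilon/2}$ and $u=ie^{it/y}$. This trajectory is the unique minimizer of
$$
J_\epsilon-\Phi(z(1))=\|r\|^2+(y^2-\epsilon\log y)+\epsilon\int\psi(\chi(|u|^2)),
$$
because it minimizes each of the three terms and the first two determine it. As $\epsilon\to0$, $z(1)\to z_\infty$. Hence $\Phi=1$ near $z(1)$ for small $\epsilon$. The trajectory is then a strict local minimizer of $J_\epsilon$ and a penalized stationary point with zero adjoint. Its cost is $1+\epsilon/2$. This proves ii).

If $z$ and $\Phi$ are deleted from (14), the dynamics are linear and the same controls minimize $J_\epsilon$ globally. No sequence of them converges in $L^1$ as $\epsilon\to0$, which proves the last claim of i). ∎

## 6. Proof of Theorem 2.6

### 6.1. Compactness of the multipliers

By Lemma 3.1, $(\nu_n)$ is bounded in $L^\infty$. In case i), $(p_n)$ is bounded in $BV$, so $(x_n,p_n)$ converges pointwise along a subsequence. Lemma 3.2, with $\pi=(1,p_n(t))$, shows that $\nu_n$ then converges a.e., hence in $L^1$.

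In case ii), $(x_n,p_n)$ is uniformly Lipschitz. Apply Lemma 3.2 at two times with the same $\epsilon_n$. This gives $|\nu_n(t)-\nu_n(s)|^2\le C|t-s|$ for $s,t$ outside a null set. The conclusion follows from the compact embedding of $C^{0,1/2}$ in $C^{0,\beta}$.

### 6.2. Sharpness of the exponent

Consider
$$
\begin{gathered}
\min\int_0^1\Big[u_1+\tfrac12(u_1+yu_2)^2-\tau u_2\Big]dt,\qquad\dot\tau=1,\quad\dot y=0,\quad\tau(0)=-\tfrac12,\\
0\le y\le\tfrac12,\qquad0\le u_1\le1,\qquad-1\le u_2\le1 .
\end{gathered}
$$
The constraints are linear and strictly feasible, the admissible set is bounded, and $H$ is convex in $u$. So (A1)–(A6) hold. Minimizing $J_\epsilon$ pointwise in $u$, and then over $y\in(0,1/2)$, produces a penalized stationary point for every $\epsilon$.

At any penalized stationary point, $u(t)$ is the unique minimizer of the penalized integrand, so it is continuous in $t$. Let $\nu$ be the multiplier of $-u_1\le0$. Stationarity reads
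$$
\nu=\frac\epsilon{u_1}=1+u_1+yu_2+\frac{\epsilon}{1-u_1},\tag{15}
$$
$$
y^2u_2+\frac{2\epsilon u_2}{1-u_2^2}=\tau-yu_1,\tag{16}
$$
$$
\epsilon=y^2\int u_2^2+y\int u_1u_2+\frac{\epsilon y}{1/2-y}.\tag{17}
$$
By (15), $\nu\ge1/2$ and $u_1\le2\epsilon$. By (16),
$$
|u_2(t)|\le\tfrac12\quad\Longrightarrow\quad|\tau(t)|\le\tfrac12y^2+3\epsilon.\tag{18}
$$
Let $\epsilon$ be small. Since $y\le1/2$, (18) shows that $|u_2|>1/2$ wherever $|\tau|>1/4$. Hence $\int u_2^2\ge1/8$. Equation (17) now gives $y^2\le16\epsilon$, and then $\epsilon\le y^2+O(\epsilon^{3/2})$. Thus
$$
\epsilon/2\le y^2\le16\epsilon .
$$
The densities $\epsilon/y$ and $\epsilon/(1/2-y)$ are therefore bounded, and so is the adjoint state. The hypotheses of ii) hold.

By (15), $\nu=1+yu_2+O(\epsilon)$, so $\nu\to1$ uniformly. At the times $t_\pm=1/2\pm12\epsilon$, (18) gives $|u_2|>1/2$. By (16), $u_2$ has the sign of $\tau$ at these times. Consequently $\nu(t_+)-\nu(t_-)\ge y-O(\epsilon)\ge\sqrt\epsilon/2$, and
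$$
[\nu-1]_\beta\ge\tfrac12\,24^{-\beta}\,\epsilon^{1/2-\beta}.
$$
This stays above $1/10$ for $\beta=1/2$ and tends to infinity for $\beta>1/2$, which proves iii). ∎

The strengthened Legendre–Clebsch condition, on which the finer regularity theory of [8] rests, fails in this example.

## 7. Primal-dual formulation

The primal-dual method of [13, Section 6] imposes $a-b-\sqrt{a^2+b^2+2\epsilon}=0$ on each pair made of a multiplier $a$ and a constraint value $b$. For $\epsilon>0$, this is equivalent to $a>0$, $b<0$ and $ab=-\epsilon$. The primal and primal-dual systems thus have the same solutions, and all the results above apply to both.

In Corollary 2.4 a), any algorithm that solves either system exactly returns $\Gamma(\epsilon^{1/4})$, whatever its initialization and decay ratio. Its cost tends to the optimal value, but its state has the wrong limit. In Corollary 2.4 b), the cost also has the wrong limit. That statement concerns continuous tracking of the path, and does not exclude that a discrete solver jumps to another branch.
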